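# NEAR-OPTIMALITY OF THE SHANKS TRANSFORMATION AND ITS VECTOR EXTENSIONS FOR RANDOMLY PERTURBED SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shanks transformation, the topological epsilon algorithm, and the modified minimal polynomial extrapolation obtain their coefficients from a few linear functionals of consecutive terms of a sequence. It is shown that any translation-equivariant method reading the same numbers will, with high probability, estimate the limits of these functionals no more accurately, apart from a polynomial factor. This is proved for two classes of sequences. The first consists of finite sums of exponentials with Gaussian amplitudes and small relative Gaussian perturbations of the bases. The second consists of linear iterations whose matrix, initial error, and functionals are arbitrary up to a small Gaussian perturbation. The competing method may know the unperturbed problem. The factor is polynomial in the indices of the approximation, the dimension, the size of the parameters, and the reciprocals of the perturbation level and the failure probability. For centered amplitudes, the number of exponentials enters only through its logarithm. These results persist under additive Gaussian noise of any level. For the perturbed linear iterations, a corresponding result is obtained for the whole limit vector.

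## 1. Introduction

Sidi, Ford, and Smith [16] derive vector accelerators from an overdetermined linear system modeled on the transformation of Shanks [15]. Testing one equation of this system with $k$ functionals gives the modified minimal polynomial extrapolation (MMPE). Testing $k$ equations with one functional gives the topological epsilon algorithm (TEA). For sequences $x_m\sim s+\sum v_i\lambda_i^m$ with $|\lambda_k|>|\lambda_{k+1}|$, and under nondegeneracy conditions, they prove that both methods have errors of order $\lambda_{k+1}^n$ as $n\to\infty$ with $k$ fixed. The scalar prototype of this result is due to Wynn [20]. For a recent survey see [10].

The authors of [16] point out that their framework admits further methods, and they compare accelerators by the amount of data needed for a given accuracy. This leads to a question that the analysis of individual methods does not answer: *given the numbers that the MMPE or the TEA reads, could some other method do substantially better with them?* For a single functional, the question is whether the Shanks transformation is the best sequence transformation for sums of exponentials.

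We prove that it is, up to polynomial factors, once the sequence is given a small random perturbation. The same holds for the functionals observed by the MMPE, and for a family of methods lying between the MMPE and the TEA. The results have the following features:

(1) The competitor is any measurable rule that commutes with the addition of a constant to the sequence. It may be designed with full knowledge of the unperturbed parameters. It does not know the realized perturbation.

(2) The two errors are compared on the same sequence, rather than in the worst case over a class.

(3) The estimates hold for every $n$ and $k$ for which the method is defined, with a factor polynomial in $n+k$. The errors themselves typically vary exponentially with $n+k$.

(4) No spectral gap, positivity, or normality is assumed, and the sequence may diverge.

The optimality results known to us are of a different kind. Aitken's process, the case $k=1$, is optimal in several senses for linearly convergent sequences; see Delahaye [6]. For series of Stieltjes, Padé approximants yield best possible bounds [2], a fact that rests on positivity. Katz, Diab, and Batenkov [13] show that Prony's method attains the minimax rates of [4] for a fixed, known number of clustered exponents and sufficiently small noise. This seems to be the closest earlier work. Juditsky and Nemirovski [11] construct regularized filters that compete with the best well-conditioned linear filter. Lower bounds for solving linear systems from matrix-vector products [5], [7] concern the worst case over a class of matrices. We know of no earlier result that compares the unregularized transformations with all other methods, uniformly in $k$. The use of small random perturbations to exclude exceptional inputs follows Spielman and Teng [18].

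In § 2 we define the methods, derive an identity for their error, and obtain from it a criterion for optimality. The criterion is applied to sums of exponentials in § 3 and to linear iterations in § 4. Stability under noise is the subject of § 5. In § 6 we give examples, two of which show that the random perturbation cannot be dispensed with. Three auxiliary lemmas are proved in the appendix.

The exponent of the polynomial factor is an absolute constant, but the proofs give a large value for it. The theorems therefore concern rates of convergence, and not the constants seen at small $k$. Arithmetic is exact throughout.

## 2. Development of an optimality criterion

Scalars belong to $\mathbb F=\mathbb R$ or $\mathbb C$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $a\cdot b=\sum a_ib_i$, without conjugation.

### 2.1. The methods and their competitors

Let $x_m$ be a vector sequence with limit or anti-limit $s$, and let $Q_1,\dots,Q_p$ be linear functionals. Put

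$$y_m=(Q_1(x_m),\dots,Q_p(x_m)),\qquad S=(Q_1(s),\dots,Q_p(s)).$$

Fix $n\ge0$ and $l\ge1$, and set $k=pl$ and $d=n+k+l$. Determine $\gamma_0,\dots,\gamma_k$ from

$$\sum_{i=0}^k\gamma_i=1,\qquad \sum_{i=0}^k\gamma_i\,\Delta y_{m+i}=0,\quad n\le m\le n+l-1,\tag{2.1}$$

and define

$$s_{n,k}=\sum_{i=0}^k\gamma_ix_{n+i},\qquad S_{n,k}=\sum_{i=0}^k\gamma_iy_{n+i},\qquad E=S_{n,k}-S.\tag{2.2}$$

For $l=1$ this is the MMPE. For $p=1$ it is the TEA, and $S_{n,k}$ is then the Shanks transform of $y_m$, which the scalar epsilon algorithm [19] computes. For linear iterations, the intermediate cases correspond to the Lanczos method with several left starting vectors [21]. In every case the numbers that determine $S_{n,k}$ are $y_n,\dots,y_d$.

By a *competitor* we mean a Borel function $T=T(y_n,\dots,y_d)$, with values in $\mathbb F^p$, such that

$$T(y_n+c,\dots,y_d+c)=T(y_n,\dots,y_d)+c\qquad\text{for all }c\in\mathbb F^p.\tag{2.3}$$

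This condition excludes rules that merely guess $S$. Where a method is undefined we give it the value $y_n$.

### 2.2. An identity for the error

Define linear functionals $L_1,\dots,L_p$ on polynomials by $L_a(t^m)=y_{m,a}-S_a$. For a vector polynomial $P=(P_1,\dots,P_p)$ write $L(P)=\sum_aL_a(P_a)$.

Let $\pi(t)=\sum\gamma_it^i$. Equations (2.1) say that $\pi(1)=1$ and $L_a(t^n(t-1)^i\pi)=0$ for $1\le a\le p$ and $1\le i\le l$. When $\pi$ is expanded in powers of $t-1$, the matrix of this system has entries $\Delta^{i+m}y_{n,a}$, with rows $(a,i)$ and columns $m=1,\dots,k$. Call its determinant $D$, and suppose that $D\ne0$. Then

$$L_a(t^nf\pi)=f(1)E_a,\qquad \deg f\le l.\tag{2.4}$$

By Cramer's rule $E_j=D_j/D$, where $D_j$ is a determinant of order $k+1$ whose entries are linear in the $y_m-S$.

Fix $j$, and let $e_j$ be the $j$th unit vector of $\mathbb F^p$. The transposed system determines a unique vector polynomial $\psi$ of degree at most $l$ with

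$$\psi(1)=e_j,\qquad L(t^n(t-1)^m\psi)=0,\quad 1\le m\le k.\tag{2.5}$$

It is computable from the same data as $\pi$, and $\psi=\pi$ when $p=1$. By (2.4) we have $L(t^n\pi\psi)=E_j$. Hence (2.5) gives

$$L(t^nf\psi)=f(1)E_j,\qquad\deg f\le k.\tag{2.6}$$

For scalar polynomials $f,\tilde f$, denote the divided difference and the Bezoutian by

$$f[t,\tau]=\frac{f(t)-f(\tau)}{t-\tau},\qquad \operatorname{Bez}(f,\tilde f)=\frac{f(t)\tilde f(\tau)-f(\tau)\tilde f(t)}{t-\tau}.$$

For vector polynomials $P,R$ define

$$B(P,R)=\sum_{a,b=1}^p(L_a\otimes L_b)\operatorname{Bez}(P_b,R_a),\tag{2.7}$$

where $L_a$ acts on $t$ and $L_b$ acts on $\tau$.

**LEMMA 2.1.** *Assume that $D\ne0$.*

(a) *Under a variation $\dot L$ of $L$, the first variation of $E_j$ is $\dot L(t^n\pi\psi)$.*

(b) *Every vector polynomial $P$ with $P(1)=e_j$ and $\deg P\le k+l+1$ satisfies*

$$B\big(t^nP,\;t^n(t-1)\pi\psi\big)=-E_j^2.\tag{2.8}$$

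*Proof.* (a) Differentiate $E_j=L(t^n\pi\psi)$. The variations of $\pi$ and $\psi$ vanish at $t=1$, so they contribute nothing, by (2.6) and (2.4).

(b) Since $\operatorname{Bez}(t^nf,t^n\tilde f)=t^n\tau^n\operatorname{Bez}(f,\tilde f)$, we may absorb $t^n$ into $L$ and take $n=0$. With $u=t-1$ and $\hat u=\tau-1$,

$$\begin{aligned}\operatorname{Bez}(P_b,(t-1)\pi\psi_a)={}&\psi_a(t)\pi(\tau)\,\frac{\hat uP_b(t)-uP_b(\tau)}{u-\hat u}\\&-P_b(t)\,\pi(\tau)\,\hat u\,\psi_a[t,\tau]-P_b(\tau)\,\psi_a(t)\,u\,\pi[t,\tau].\end{aligned}$$

The polynomial $\hat u\psi_a[t,\tau]$ has degree at most $l$ in $\tau$ and vanishes at $\tau=1$. Thus $L_b$ annihilates the second term, by (2.4). Similarly, by (2.6), the third term gives zero when we apply $L_a$ and sum over $a$.

In the first term expand $P_b$ in powers $u^m$. The quotient $(\hat uu^m-u\hat u^m)/(u-\hat u)$ equals $-1$ for $m=0$. For $m\ge1$ it is the sum of $u^i\hat u^{i'}$ over $i,i'\ge1$ with $i+i'=m$. Since $m\le k+l+1$, either $i\le k$ or $i'\le l$, so each such monomial contributes zero, by (2.6) or (2.4). What remains is $-E_j\sum_bP_b(1)E_b=-E_j^2$. □

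*Note.* For $p=1$, the form (2.7) is, up to sign, the Atiyah–Hitchin Poisson bracket on rational functions [1], [8]. In that language, (2.8) describes a motion of the sequence that leaves the observed differences fixed and displaces the limit relative to the observed terms. No Poisson geometry is needed below.

### 2.3. The criterion

A *standard Gaussian* vector or matrix has independent $N(0,1)$ entries. In the complex case the real and imaginary parts are independent and of this kind. The letter $C$ denotes absolute constants.

Each class of sequences will have a size parameter $K\ge\max(2,n+k)$. For nonnegative random variables, $X\lesssim Y$ means that for every $\delta\in(0,1)$

$$X\le(K/\delta)^C\,Y\quad\text{with probability at least }1-\delta.\tag{2.9}$$

If $X$ and $Y$ involve arbitrary polynomials, one event is to serve for all of them. This relation is transitive. By the union bound, $K^C$ such estimates with a common exponent may be imposed simultaneously.

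Suppose that $y_m-S$, for $m\le d+1$, is a polynomial of degree at most $d+3$ in a standard Gaussian vector $Z$ of any finite dimension. Define the random seminorm

$$\|P\|=|\nabla_Z L(P)|,$$

where $P$ is held fixed in the differentiation.

**LEMMA 2.2.** *Suppose that $D$ is not the zero polynomial in $Z$, and that*

$$\|tP\|\lesssim\|P\|,\tag{2.10}$$

$$|B(tP,R)|\lesssim\|P\|\,\|R\|\tag{2.11}$$

*for $\deg P\le d$ and $\deg R\le d+1$. Then every competitor $T$ satisfies*

$$|\nabla E_j|\lesssim|E_j|\lesssim|T_j-S_j|,\qquad1\le j\le p.\tag{2.12}$$

*Proof.* If $D_j$ vanishes identically, there is nothing to prove. Otherwise apply Lemma A.1(b) to $D$ and $D_j$, whose degrees are at most $(k+1)(d+3)$, identifying $\mathbb C$ with $\mathbb R^2$ if necessary. Together with Lemma 2.1(a), this gives

$$\|t^n\pi\psi\|=|\nabla E_j|\le|E_j|\left(\frac{|\nabla D_j|}{|D_j|}+\frac{|\nabla D|}{|D|}\right)\lesssim|E_j|.\tag{2.13}$$

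Let $P(1)=e_j$ and $\deg P\le k+l$. Apply (2.8) to $tP$, and then use (2.11), (2.10), and (2.13). We obtain

$$|E_j|^2\lesssim\|t^nP\|\,\|t^n\pi\psi\|\lesssim\|t^nP\|\,|E_j|.$$

Since this holds for all such $P$ simultaneously,

$$|E_j|\lesssim\varrho:=\min\{\|t^nP\|:\ P(1)=e_j,\ \deg P\le k+l\}.\tag{2.14}$$

Let $\Phi$ be the list of the differences $\Delta y_{m,a}=L_a(t^m(t-1))$, for $n\le m<d$ and $1\le a\le p$, and let $\Psi=L_j(t^n)$. Then $\varrho$ is the distance from $\nabla\Psi$ to the span of the gradients of the entries of $\Phi$. By (2.3), $T_j-S_j=\Psi-\tilde T(\Phi)$ for a Borel function $\tilde T$. Lemma A.2 therefore gives $\varrho\lesssim|T_j-S_j|$. In the complex case we apply that lemma to $\operatorname{Re}\Psi$ and $(\operatorname{Re}\Phi,\operatorname{Im}\Phi)$, for which the distance is the same. □

## 3. Optimality for sums of exponentials

We first consider the sequences for which the transformations were designed:

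$$y_m=S+\sum_{i=1}^N\sigma_ih_i\lambda_i^m,\qquad h_i=h_i^0+g_i,\qquad\lambda_i=\mu_i(1+\varepsilon\xi_i).\tag{3.1}$$

Here $\sigma_i>0$, $h_i^0\in\mathbb F^p$, $\mu_i\in\mathbb F\setminus\{0\}$, and $0<\varepsilon\le1$ are fixed. The $g_i\in\mathbb F^p$ and $\xi_i\in\mathbb F$ are independent standard Gaussians. Put $\beta^2=\sum_i|h_i^0|^2$.

Two cases are of particular interest. If $\beta=0$, the amplitudes are centered, as they are when Gaussian functionals are applied to orthogonal modes. If instead fixed amplitudes $w_i\ne0$ are replaced by $w_i+\varepsilon|w_i|g_i$, then $\sigma_i=\varepsilon|w_i|$ and $\beta=\sqrt N/\varepsilon$.

The principal result of this section is the following.

**THEOREM 3.1.** *Let $y_m$ be given by* (3.1) *with $N\ge k$, and let*

$$K=n+k+\log N+\max_i|\mu_i|+\beta+1/\varepsilon.$$

*Then $S_{n,k}$ exists almost surely. For every competitor $T$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

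$$|(S_{n,k}-S)_j|\le(K/\delta)^C\,|(T-S)_j|,\qquad1\le j\le p.\tag{3.2}$$

*The competitor may depend on all the fixed parameters $\sigma_i,h_i^0,\mu_i,\varepsilon$.*

*Proof.* The $h_i$ and $\lambda_i$ can take arbitrary values. Take the $\lambda_i$ distinct and different from $0$ and $1$. Take $h_i=0$ for $i>k$, and let each unit vector occur $l$ times among $h_1,\dots,h_k$. The matrix defining $D$ then factors into nonsingular diagonal matrices, a block diagonal matrix with Vandermonde blocks, and a Vandermonde matrix. Hence $D\not\equiv0$, and it remains to verify (2.10) and (2.11).

Differentiating with respect to the $g_i$ and $\xi_i$, we find

$$\|P\|^2=\sum_i\sigma_i^2|P(\lambda_i)|^2+\varepsilon^2\sum_i\sigma_i^2|\mu_i|^2\,|h_i\cdot P'(\lambda_i)|^2.\tag{3.3}$$

Since $K\ge\log N$, the Gaussian tail bound gives

$$\max_i\big(|h_i|+|\xi_i|+|\lambda_i|\big)\lesssim1.\tag{3.4}$$

Now (2.10) follows from (3.3), (3.4), and $(tP)'=tP'+P$.

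For a scalar polynomial $f$ of degree at most $d+1$, put $\phi(f)=(\sigma_if(\lambda_i))_{i=1}^N$. These vectors form a space that almost surely has dimension $r=\min(N,d+2)$. Let $\phi^1,\dots,\phi^r$ be the orthonormal basis obtained from $\phi(1),\dots,\phi(t^{r-1})$, and let $\Pi$ be the orthogonal projector onto this space. They depend on $\xi$ only. Given $\xi$, the expectation of $\sum_\alpha|\sum_ih_{i,a}\phi_i^\alpha|^2$ is at most $\beta^2+2r$. By Markov's inequality,

$$|L_a(f)|\lesssim|\phi(f)|,\qquad\deg f\le d+1.\tag{3.5}$$

We have $\operatorname{Bez}(tf,\tilde f)=t\operatorname{Bez}(f,\tilde f)+\tilde f(t)f(\tau)$. Separating the terms in which $t$ and $\tau$ are evaluated at the same $\lambda_i$, we obtain

$$\begin{aligned}B(tP,R)={}&L(P)L(R)+\sum_i\sigma_i^2\lambda_i\big[(h_i\cdot P')(h_i\cdot R)-(h_i\cdot P)(h_i\cdot R')\big](\lambda_i)\\&+\sum_{a,b}\Omega_{ab}\big(\phi(P_b),\phi(R_a)\big),\end{aligned}\tag{3.6}$$

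where

$$\Omega_{ab}(\phi,\tilde\phi)=\sum_{i\ne m}h_{i,a}h_{m,b}\,z_{im}(\phi_i\tilde\phi_m-\phi_m\tilde\phi_i),\qquad z_{im}=\frac{\lambda_i}{\lambda_i-\lambda_m}.$$

The first term of (3.6) is $\lesssim\|P\|\|R\|$, by (3.5). By the Cauchy–Schwarz inequality, the second is at most

$$2\varepsilon^{-1}\max_i\big(|h_i||1+\varepsilon\xi_i|\big)\,\|P\|\|R\|\lesssim\|P\|\|R\|$$

in modulus. It therefore suffices to show that each $\Omega_{ab}$ has norm $\lesssim1$ on the range of $\Pi$.

For a fixed matrix $(M_{im})$ with zero diagonal, substitution of $h_i=h_i^0+g_i$ shows that

$$\mathbb E\Big|\sum h_{i,a}h_{m,b}M_{im}\Big|^2\le C(1+\beta)^4\sum|M_{im}|^2.$$

Together with Lagrange's identity, this gives

$$\mathbb E\Big[\sum_{\alpha,\alpha'}|\Omega_{ab}(\phi^\alpha,\phi^{\alpha'})|^2\;\Big|\;\xi\Big]\le C(1+\beta)^4\,\Gamma,\qquad \Gamma=\sum_{i\ne m}|z_{im}|^2\big(\Pi_{ii}\Pi_{mm}-|\Pi_{im}|^2\big).\tag{3.7}$$

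To estimate $\Gamma$, define, for each set $I\subset\{1,\dots,N\}$ with $r$ elements,

$$W_I=\prod_{i\in I}\sigma_i\prod_{i,m\in I,\ i<m}(\lambda_m-\lambda_i),$$

and let $W=(W_I)_I$. The maximal minors of the matrix $[\phi^1,\dots,\phi^r]$ have moduli $|W_I|/|W|$. By the Cauchy–Binet formula,

$$\det\big(\mathrm{Id}+\operatorname{diag}(c_i)\Pi\big)=\sum_I\frac{|W_I|^2}{|W|^2}\prod_{i\in I}(1+c_i).$$

Comparing the coefficients of $c_ic_m$, and then applying Lemma A.3, we get

$$\Gamma=\sum_I\frac{|W_I|^2}{|W|^2}\sum_{i\ne m\in I}|z_{im}|^2\le r^3+2\sum_I\frac{|W_I|^2}{|W|^2}\sum_{i\in I}\Big|\sum_{m\in I\setminus\{i\}}z_{im}\Big|^2.$$

For $i\in I$,

$$W_I\sum_{m\in I\setminus\{i\}}z_{im}=\lambda_i\frac{\partial W_I}{\partial\lambda_i}=\frac{1+\varepsilon\xi_i}{\varepsilon}\,\frac{\partial W_I}{\partial\xi_i}.$$

Consequently

$$\Gamma\le r^3+\frac2{\varepsilon^2}\max_i|1+\varepsilon\xi_i|^2\,\frac{|\nabla_\xi W|^2}{|W|^2}.\tag{3.8}$$

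Now $W$ is a nonzero polynomial map of degree at most $r^2$ in $\xi$. Lemma A.1(b), which does not depend on the dimensions, and (3.4) give $\Gamma\lesssim1$. By (3.7) and Markov's inequality, the forms $\Omega_{ab}$ have norm $\lesssim1$. This proves (2.11), and Lemma 2.2 completes the proof. □

*Note.* Condition (2.3) can be removed in the following sense: for an arbitrary Borel $T$ there is a value of $S$ for which (3.2) fails with probability at most $2\delta$. To see this, draw $S$ uniformly from a large ball. As the radius grows, the law of $(y_n,Z)$ differs by $o(1)$ in total variation from the law in which $y_n$ is uniform on the ball and independent of $Z$. For each $c$, the function $T$ agrees on $\{y_n=c\}$ with exactly one competitor. Theorem 3.1 applies to each of these, so the failure probability averaged over $S$ is at most $\delta+o(1)$.

We draw the following conclusions from Theorem 3.1.

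(1) Knowledge of all the bases and amplitudes to a fixed relative accuracy is worth at most a factor polynomial in $n$, $k$, and $N$, when the bases are bounded. The factor does not depend on the $\sigma_i$, which may differ by any number of orders of magnitude, or on the spacing of the $\mu_i$.

(2) Fix $k$, let a competitor $T^{(n)}$ be given for each $n$, and take $\delta=n^{-2}$. By the Borel–Cantelli lemma, almost surely $|S_{n,k}-S|\le n^C|T^{(n)}-S|$ for all large $n$. Thus no other use of the same numbers improves the geometric rate of convergence.

(3) A fixed linear formula is a competitor. Hence every convergence estimate for such a formula is inherited by $S_{n,k}$, up to the factor in (3.2), although $S_{n,k}$ uses no information about the $\lambda_i$.

## 4. Optimality for linear iterations

Let $x_{m+1}=Ax_m+b$ in $\mathbb F^N$, where $b=(I-A)s$ and $x_0=s+v$. With $Q_a(x)=q_a^Tx$ we have $L_a(f)=q_a^Tf(A)v$. We assume that

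$$A=A_0+\varepsilon G,\qquad v=v_0+\varepsilon g,\qquad q_a=q_a^0+\varepsilon g_a,\tag{4.1}$$

where $G,g,g_1,\dots,g_p$ are independent standard Gaussians and $0<\varepsilon\le1$. The matrix $A_0$ is arbitrary and may be defective. The vectors are normalized by $|v_0|\le1$ and $|q_a^0|\le1$. The perturbation of $A_0$ is dense, so it does not preserve sparsity or symmetry. In this section

$$K=n+k+N+|A_0|+1/\varepsilon.$$

**THEOREM 4.1.** *Assume* (4.1) *and $N\ge k$. Then $S_{n,k}$ exists almost surely, and for each competitor* (3.2) *holds with probability at least $1-\delta$. If $p=1$, the same is true when $q_1$ is any fixed unit vector and is left unperturbed.*

*Proof.* A diagonal $A$ reproduces the sequence used at the start of the proof of Theorem 3.1, so $D\not\equiv0$.

If $f[t,\tau]=\sum c_{im}t^i\tau^m$, the derivative of $f(A)$ in the direction of a matrix $X$ is $Df(A)[X]=\sum c_{im}A^iXA^m$. Put

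$$w(P)=\sum_aP_a(A^T)q_a,\qquad \mathcal D_P(X)=\sum_aq_a^T\,DP_a(A)[X]\,v.$$

Then

$$\|P\|^2=\varepsilon^2\Big(|\mathcal D_P|^2+|w(P)|^2+\sum_a|P_a(A)v|^2\Big),\tag{4.2}$$

where $|\mathcal D_P|$ is the norm of the linear form $\mathcal D_P$. Clearly $|A|+|v|+\sum_a|q_a|\lesssim1$. The product rule gives

$$\mathcal D_{tP}(X)=\sum_aq_a^TXP_a(A)v+\mathcal D_P(AX),$$

and $w(tP)=A^Tw(P)$. This proves (2.10).

Next, $\operatorname{Bez}(P_b,R_a)=P_b[t,\tau]R_a(\tau)-P_b(\tau)R_a[t,\tau]$. Substitute this in (2.7) and expand the divided differences, which are symmetric, in monomials. We find

$$B(P,R)=\mathcal D_P\Big(\sum_aR_a(A)v\,q_a^T\Big)-\mathcal D_R\big(v\,w(P)^T\big).\tag{4.3}$$

By (4.2), $|B(P,R)|\lesssim\|P\|\|R\|$. Together with (2.10) this gives (2.11), and Lemma 2.2 applies.

Finally, let $p=1$ and let $q_1$ be fixed. A change of basis carries any nonzero functional into $q_1$, so again $D\not\equiv0$. The last sum in (4.2) is now absent. In place of the two formulas above we use

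$$\mathcal D_{tP}(X)=w(P)^TXv+\mathcal D_P(XA),\qquad B(P,R)=\mathcal D_P(v\,w(R)^T)-\mathcal D_R(v\,w(P)^T),$$

which are obtained in the same way and again yield (2.10) and (2.11). □

Taking $q_1$ to be each coordinate vector in turn, we see that the scalar epsilon algorithm, applied to every component, has error $\lesssim$ that of any method that applies a competitor to each component separately.

For the TEA and the MMPE, Theorem 4.1 concerns only the observed functionals of $s$. We now pass to the whole vector. It is remarked in [16] that the $\gamma_i$ may also be applied to later terms of the sequence. The polynomial $\psi$ shows how these shifted approximations should be combined. Take $j=1$ in (2.5), write $\psi_1(t)=\sum_{m=0}^l\theta_mt^m$, and set

$$\hat s_{n,k}=\sum_{m=0}^l\theta_m\sum_{i=0}^k\gamma_ix_{n+m+i}.\tag{4.4}$$

This requires no vectors or functional values beyond those used in (2.1). For $p=1$ and $n=0$, it is the $k$th iterate of Sonneveld's conjugate gradient squared method [17].

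**THEOREM 4.2.** *Assume* (4.1)*, including the perturbation of the functionals, and $N\ge k$. Let $\omega_n,\dots,\omega_d$ be any Borel functions of $\Delta y_n,\dots,\Delta y_{d-1}$ with $\sum\omega_m=1$. Then, with probability at least $1-\delta$,*

$$|\hat s_{n,k}-s|\le(K/\delta)^C\,\Big|\sum_{m=n}^d\omega_mx_m-s\Big|.\tag{4.5}$$

*Proof.* Since $\pi(1)\psi_1(1)=1$, we have $\hat s_{n,k}-s=A^n\pi(A)\psi_1(A)v$. By (4.2) and Lemma 2.1(a),

$$\varepsilon|\hat s_{n,k}-s|\le\|t^n\pi\psi\|=|\nabla E_1|.$$

The rule $T=\sum\omega_my_m$ is a competitor, and $|T_1-S_1|\le|q_1|\,|\sum\omega_mx_m-s|$. Now use (2.12). □

Thus (4.4) is within a polynomial factor of any given affine combination of $x_n,\dots,x_d$ whose coefficients are computed from the observed differences. This covers every measurable way of solving the overdetermined system of [16] from those numbers.

## 5. Stability

In [16] the propagation of errors is measured by $\sum|\gamma_i|$, which is shown to remain bounded as $n\to\infty$ with $k$ fixed. When $k$ grows, this sum can be very large. Since (2.1) fits the data exactly, one might expect a regularized method to be much more accurate on noisy data. For Gaussian noise the possible gain is again only polynomial.

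**THEOREM 5.1.** *In either* (3.1) *or* (4.1)*, with any $N\ge1$, replace $y_m$ by $y_m+\eta\zeta_m$. Here $\eta>0$, and the $\zeta_m\in\mathbb F^p$ are standard Gaussians, independent of each other and of the other random variables. Then $S_{n,k}$ exists almost surely, and for each competitor* (3.2) *holds with probability at least $1-\delta$. The factor does not depend on $\eta$, although the competitor may. If $p=1$, then also*

$$\eta\Big(\sum_{i=0}^k|\gamma_i|\Big)^2\lesssim|T-S|.\tag{5.1}$$

*Proof.* The data now take arbitrary values, so $D\not\equiv0$. Write $L=L^0+\eta L^1$, where $L^0$ is the noise-free part and $L_a^1(t^m)=\zeta_{m,a}$.

For a scalar polynomial $f$, let $|f|_1$ be the Euclidean norm of its coefficients, which is also its mean square norm on the unit circle. Let $|f|_0=|\phi(f)|$ in the case (3.1), and $|f|_0=\varepsilon|f(A)v|$ in the case (4.1). The new value of $\|P\|^2$ is the old one plus $\eta^2\sum_a|P_a|_1^2$. In particular,

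$$|P_a|_0\le\|P\|,\qquad\eta|P_a|_1\le\|P\|.\tag{5.2}$$

The proofs of (2.10) and (2.11) for $L^0$ did not use $N\ge k$. Since $|tf|_1=|f|_1$, (2.10) remains true. For (2.11), we have to estimate the terms of (2.7) that contain $L^1$.

Let $f$ be a component of $tP$ and $\tilde f$ a component of $R$, with coefficients $f_m$ and $\tilde f_m$. Write

$$F=\operatorname{Bez}(f,\tilde f)=\sum_{m=0}^dF_m(t)\tau^m,\qquad(t-\tau)F=\sum_{m=0}^{d+1}H_m(t)\tau^m.$$

Then $H_m=tF_m-F_{m-1}=\tilde f_mf-f_m\tilde f$, where $F_{-1}=F_{d+1}=0$. We claim that

$$\max_m|F_m|_\alpha\lesssim\max_m|H_m|_\alpha,\qquad\alpha=0,1.\tag{5.3}$$

Solve the recurrence downward when $|t|\le1$ and upward when $|t|>1$. This gives $|F_m(t)|\le\sum_i|H_i(t)|$ for every complex $t$. The claim follows for $\alpha=1$, and for $\alpha=0$ in the case (3.1).

In the case (4.1), for each root $z$ of $z^{d+1}=1$,

$$\sum_mz^mF_m(A)v=(A-zI)^{-1}\sum_mz^mH_m(A)v.$$

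Lemma A.1(b), applied to $\det(A-zI)$, gives $|(A-zI)^{-1}|\lesssim1$. Inverting the discrete Fourier transform completes the proof of (5.3).

In both cases $|L_a^\alpha(F_m)|\lesssim|F_m|_\alpha$, by (3.5) or the Cauchy–Schwarz inequality, and $\max_{m\le d}|\zeta_m|\lesssim1$. Hence

$$|(L_a^\alpha\otimes L_b^1)F|=\Big|\sum_m\zeta_{m,b}L_a^\alpha(F_m)\Big|\lesssim|\tilde f|_1|f|_\alpha+|f|_1|\tilde f|_\alpha.$$

This term occurs in $B(tP,R)$ with the factor $\eta^{1+\alpha}$. By (5.2) and (2.10), its contribution is $\lesssim\|P\|\|R\|$. Since $F$ is symmetric, the terms with $L_a^1\otimes L_b^0$ obey the same bound. Thus (2.11) holds, and Lemma 2.2 gives (3.2).

For $p=1$, the Cauchy–Schwarz inequality and (5.2) give

$$\eta\Big(\sum|\gamma_i|\Big)^2\le(k+1)\eta|\pi|_1^2\le(k+1)\eta|\pi^2|_1\le(k+1)|\nabla E|,$$

and (5.1) follows from (2.12). □

*Note.* Every entry of the epsilon table that is formed from $y_n,\dots,y_{n+2k}$ and approximates $S$ is a competitor, and there are $O(k^2)$ such entries. Under the hypotheses of Theorem 5.1, with $p=1$, the last entry is therefore within a polynomial factor of the best one, with high probability. This is so even when $k$ greatly exceeds the number of exponentials above the noise level.

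## 6. Examples

In the following examples $y_m$ is given by (3.1), with $\mathbb F=\mathbb R$, $p=1$, $n=0$, and $\beta=0$. We write $w_i=\sigma_ig_i$.

*Example 1.* Let $\sum\sigma_i^2=1$ and $0<\rho<1$. Take as competitor $\sum\omega_my_m$, where $\sum\omega_mt^m$ is the Chebyshev polynomial of degree $2k$ for $[-\rho,\rho]$, normalized to equal $1$ at $t=1$. Given $\xi$, its error is a centered Gaussian. When all $|\lambda_i|\le\rho$, the standard deviation is at most $2\vartheta^{2k}$, where $\vartheta=\rho/(1+\sqrt{1-\rho^2})$. On that event, Theorem 3.1 gives

$$|S_{0,k}-S|\lesssim\vartheta^{2k}.$$

The Shanks transformation thus attains the Chebyshev rate for all $2k$ steps that it uses, although the amplitudes have random signs and $\rho$ is not supplied.

*Example 2.* The bases have to be perturbed. Let $N=k+1$, and let the $\mu_i$ be distinct and different from $1$. At $\varepsilon=0$, the linear formula with polynomial $\prod_i(t-\mu_i)/(1-\mu_i)$ is exact. The Shanks transformation almost surely is not, because

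$$|D_1|=\prod_i|w_i|\prod_{i<m}(\mu_i-\mu_m)^2\ne0.$$

By continuity, the factor in (3.2) cannot remain bounded as $\varepsilon\to0$.

*Example 3.* An exceptional set is unavoidable. For $k=1$ and $N=2$,

$$E=\frac{w_1w_2(\lambda_1-\lambda_2)^2}{w_1(\lambda_1-1)^2+w_2(\lambda_2-1)^2}.$$

This is unbounded near generic zeros of the denominator, whereas the competitor $T=y_0$ has bounded error there. Hence the factor in (3.2) cannot remain bounded as $\delta\to0$.

## Appendix

The notation here is independent of that used above. The scalar case of the first lemma, and its proof by rotation, are due to Kane [12, Lemma 9].

**LEMMA A.1.** *Let $d\ge1$ and $M>0$.*

(a) *If $f\not\equiv0$ is a real trigonometric polynomial of degree at most $d$, and $\theta$ is uniform on the circle, then $|f'(\theta)|\ge M|f(\theta)|$ with probability at most $8d^2/M$.*

(b) *If $F\not\equiv0$ is a polynomial map of degree at most $d$ between real Euclidean spaces, and $Z$ is standard Gaussian, then $|\nabla F(Z)|\ge M|F(Z)|$ with probability at most $960d^2/M$.*

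*Proof.* (a) We may assume that $M\ge2d$. Factoring $e^{id\theta}f(\theta)$ as a polynomial in $e^{i\theta}$ gives

$$|f'/f|\le d+\sum_j|e^{i\theta}-z_j|^{-1},$$

with at most $2d$ roots $z_j$. On the event in question, some root lies within $4d/M$ of $e^{i\theta}$. For each root this has probability at most $4d/M$.

(b) Let $Y$ be an independent copy of $Z$, and let $f\not\equiv0$ be a scalar polynomial of degree at most $d$. Apply (a) to $f(Z\cos\theta+Y\sin\theta)$. Since the law of $(Z,Y)$ is invariant under rotation,

$$\mathbb P\big(|Y\cdot\nabla f(Z)|\ge M|f(Z)|\big)\le8d^2/M.\tag{A.1}$$

Now take $f=G\cdot F$, where $G$ is a further independent standard Gaussian vector. Given $Z$, the variable $Y\cdot\nabla f$ has second moment $|\nabla F|^2$ and fourth moment at most $9|\nabla F|^4$. By the Paley–Zygmund inequality, its modulus is at least $|\nabla F|/2$ with probability at least $1/16$. Also, $|f|>3|F|$ with probability less than $0.003$. Thus, whenever $|\nabla F|\ge M|F|$, we have $|Y\cdot\nabla f|\ge(M/6)|f|$ with conditional probability at least $1/20$. The result follows from (A.1). □

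The next lemma is a bound of Cramér–Rao type for polynomial models that holds with high probability rather than in mean square. Like the van Trees inequality [9], it is proved by integration by parts.

**LEMMA A.2.** *Let $\Phi_1,\dots,\Phi_r$ and $\Psi$ be real polynomials of degree at most $d$ in a real standard Gaussian vector $Z$, where $r\ge1$ and $d\ge2$. Let $\varrho(Z)$ be the distance from $\nabla\Psi(Z)$ to the span of the $\nabla\Phi_i(Z)$. For every Borel function $T:\mathbb R^r\to\mathbb R$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\varrho(Z)\le(rd/\delta)^C\,|\Psi(Z)-T(\Phi(Z))|.\tag{A.2}$$

*Proof.* There are smooth functions converging to $T$ almost everywhere for the law of $\Phi(Z)$. The failure of (A.2) is a strict inequality, so by Fatou's lemma we may assume that $T$ is smooth.

Let $q$ be the maximal rank of the gradients $\nabla\Phi_i$. After renumbering, $\nabla\Phi_1,\dots,\nabla\Phi_q$ are independent almost everywhere. Their Gram determinant with $\nabla\Psi$ is a polynomial. Hence either $\varrho=0$ almost everywhere, and there is nothing to prove, or $\varrho>0$ almost everywhere, as we now assume.

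We first reduce the problem to a torus of dimension $q+1$. Let $U_i,U_i'$, $0\le i\le q$, be independent standard Gaussian vectors. Let $\theta$ be uniform on the torus and independent of them, and realize $Z$ as

$$Z=(q+1)^{-1/2}\sum_{i=0}^q(U_i\cos\theta_i+U_i'\sin\theta_i).$$

Write $\partial=(\partial_0,\dots,\partial_q)$ for the gradient in $\theta$. Then $Z$ and the vectors $\sqrt{q+1}\,\partial_iZ$ are independent standard Gaussians. Define a vector field $V$ on the torus, and functions $J$ and $\sigma$, by

$$V\cdot\partial f=\det[\partial\Phi_1,\dots,\partial\Phi_q,\partial f],\qquad J=V\cdot\partial\Psi,\qquad\sigma=J/|V|.$$

Equality of mixed partial derivatives gives $\sum_i\partial_iV_i=0$. By the choice of $q$, we have $V\cdot\partial\Phi_i=0$ for every $i\le r$. The functions $V_i$ and $J$ are trigonometric polynomials of degree at most $d'=(q+1)d$ in each angle.

The number $|\sigma|$ is the distance from $\partial\Psi$ to the span of the $\partial\Phi_i$. Given $Z$, these vectors are the images of $\nabla\Psi$ and the $\nabla\Phi_i$ under a Gaussian matrix. The image of the component of $\nabla\Psi$ orthogonal to the $\nabla\Phi_i$ is independent of the $\partial\Phi_i$. Therefore $\sqrt{q+1}\,|\sigma|/\varrho$ has the law of $|N(0,1)|$. In particular, $J\ne0$ almost surely, and

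$$\mathbb P\big(|\sigma|<\delta\varrho/\sqrt{q+1}\big)\le\delta.\tag{A.3}$$

From now on fix the $U_i,U_i'$, with $J\not\equiv0$. Where $J\ne0$, put

$$\Lambda^2=\frac{|\partial V|^2}{|V|^2}+\frac{|\partial J|^2}{J^2}.$$

Apply Lemma A.1(a) to $J$ and to each $V_j$, along each coordinate circle on which the function is not identically zero. We find that $\Lambda\le M$ outside a set of normalized measure $\delta$, where

$$M=8\sqrt{2(q+1)}\,(q+1)(q+2)\,d'^2/\delta.$$

Let $\kappa$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. For $\nu>0$ define

$$\chi=\kappa(\Lambda^2/M^2)\,\kappa(\nu/J^2).$$

This function is smooth when extended by zero, and on its support $J^2\ge\nu/4$ and $\Lambda\le2M$. On a coordinate circle, $\Lambda^2$ and $J^2$ are quotients of trigonometric polynomials of degree at most $4d'$. Unless constant, each takes any given value at most $8d'$ times. Each factor of $\chi$ therefore has variation at most $8d'$ on the circle. Denoting the average over the torus by $\langle\cdot\rangle$, we obtain

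$$\langle|\partial\chi|\rangle\le3(q+1)d'.\tag{A.4}$$

Let $\alpha>0$. On the set $J\ne0$ put $w=(\Psi-T(\Phi))/(\alpha\sigma)$ and $\partial_V=|V|^{-1}V\cdot\partial$. Since $\partial_V\Psi=\sigma$ and $\partial_VT(\Phi)=0$,

$$\partial_Vw=\frac1\alpha-w\,\partial_V\log|\sigma|.$$

The function $h=\chi\arctan(w)/|V|$ is smooth on the torus. As $V$ has zero divergence, $\langle V\cdot\partial h\rangle=0$. Written out, this says

$$\frac1\alpha\Big\langle\frac{\chi}{1+w^2}\Big\rangle=\Big\langle\frac{\chi w}{1+w^2}\,\partial_V\log|\sigma|-\arctan(w)\big(\partial_V\chi-\chi\,\partial_V\log|V|\big)\Big\rangle.$$

On the support of $\chi$, the logarithmic derivatives of $|V|$ and $|\sigma|$ are bounded by $2M$ and $4M$, respectively. By (A.4), the right side is at most $M'=6M+5(q+1)d'$. Thus the set where $|w|<1$, $\Lambda\le M$, and $J^2\ge\nu$ has measure at most $2\alpha M'$.

Let $\nu\to0$, choose $\alpha=\delta/(2M')$, and average over the $U_i,U_i'$. Together with (A.3), this shows that with probability at least $1-3\delta$

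$$|\Psi-T(\Phi)|\ge\alpha|\sigma|\ge\frac{\delta^2\varrho}{2M'\sqrt{q+1}}.$$

Replacing $\delta$ by $\delta/3$ gives (A.2). □

The last lemma uses a symmetrization over triples, in the manner of Melnikov [14].

**LEMMA A.3.** *Let $\lambda_1,\dots,\lambda_r$ be distinct complex numbers, and let $z_{im}=\lambda_i/(\lambda_i-\lambda_m)$. Then*

$$\sum_{i\ne m}|z_{im}|^2\le2\sum_i\Big|\sum_{m\ne i}z_{im}\Big|^2+r^3.$$

*Proof.* The numbers $\kappa_{im}=2z_{im}-1=(\lambda_i+\lambda_m)/(\lambda_i-\lambda_m)$ are antisymmetric. For three distinct indices put $a=\kappa_{ij}$, $b=\kappa_{jm}$, and $c=\kappa_{mi}$. Then $ab+bc+ca=-1$, so that $(a+b+c)^2=a^2+b^2+c^2-2$. In the expansion of $\sum_i|\sum_{m\ne i}\kappa_{im}|^2$, the cross terms belonging to this triple add up to

$$|a|^2+|b|^2+|c|^2-|a+b+c|^2\ge-2.$$

Hence

$$\sum_{i\ne m}|\kappa_{im}|^2\le\sum_i\Big|\sum_{m\ne i}\kappa_{im}\Big|^2+\frac{r^3}3\le8\sum_i\Big|\sum_{m\ne i}z_{im}\Big|^2+\frac{7r^3}3.$$

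By antisymmetry, $4\sum_{i\ne m}|z_{im}|^2=\sum_{i\ne m}|\kappa_{im}|^2+r(r-1)$, and the lemma follows. □
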